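# Declining Offers in Multiarmed Bandit Mechanisms for Demand Response: A Premium Threshold for Sublinear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit mechanisms for demand response learn how often consumers accept offers to reduce load. They assume that an available consumer accepts any offer above his cost. We show that under the quadratic cost mechanism of Jain, Narayanaswamy, and Narahari, a consumer can gain linearly in the horizon $T$ by declining. We then study mechanisms that are exactly truthful, individually rational and *obedient*, meaning that no single consumer gains by declining. There are $n$ clusters of $m$ consumers each, every offer goes to one whole cluster at a common price, and costs and shortages are on the scale of a cluster's capacity. The achievable regret depends on the *premium* $\sigma$, the average amount per slot by which a cluster's prices may exceed the highest possible cost. With $\sigma=1$, regret $O(T^{2/3})$ is achievable. With $\sigma<m/(m+1)$, every mechanism has linear worst-case regret. With no premium, $2\le n\le m$ and $T$ large, the optimal normalized regret is $\Theta(T\sqrt{n/m})$ for deterministic mechanisms. For randomized mechanisms, whose incentives need only hold on average over their coins, it is $Tn/m$ up to a factor $O(\log n)$.

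## Introduction

A distribution company facing a shortage can pay consumers to reduce their load. To do this well, it must elicit their costs and learn how reliably they respond. Jain, Narayanaswamy, and Narahari (2014) combine the two tasks in MAB-MDR, a multiarmed bandit (MAB) mechanism in which truthful bidding is dominant and regret is $\tilde O(T^{2/3})$.

Their model treats a consumer's response as a chance event. Participation is voluntary, however, and the company cannot tell a consumer who is unable to respond from one who chooses not to. The consumer therefore controls some of the data that set his future prices. We ask whether a mechanism can learn acceptance rates while keeping acceptance in the consumer's interest.

We answer this for $n$ clusters of $m$ consumers, in the normalized units introduced below. Our contributions are the following.

- We show that MAB-MDR rewards declining, and trace this to the quadratic cost.
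- We locate the premium needed for sublinear regret between $m/(m+1)$ and $1$ (Theorems 1, 2 and 4). For clusters of 100 consumers, the two values differ by one percent.
- We give a deterministic mechanism with no premium and regret $O(n+T\sqrt{n/m})$. For $2\le n\le m$ and $T\ge\sqrt{nm}$, this is optimal among deterministic mechanisms. It remains optimal under any fixed premium below $1$, once $m$ is large enough (Theorems 2 and 6).
- We show that hiding which offers are used for learning lowers the regret to $O(Tn\log(n+1)/m)$ when $T\ge m^6$. For $n\le m$ and the same premiums, this is optimal up to the logarithm (Theorems 3 and 5).

## Modeling Offers That Can Be Declined

We use the model of Jain, Narayanaswamy, and Narahari (2014) with equal cluster sizes. The members of cluster $i$ share a private cost per unit reduction (CPR) $c_i$ and an unknown acceptance rate (AR) $\lambda_i\in[0,1]$. Each cluster bids $b_i$ once. The horizon $T$ is known, and the shortages $e^1,\dots,e^T$ form an arbitrary fixed sequence.

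In slot $t$, the company observes $e^t$. It then offers one price to all members of at most one cluster, in exchange for one unit of reduction from each. Every member of cluster $i$ is *available* independently with probability $\lambda_i$. We add one feature: an available consumer may decline. The company sees who accepts, but not who was available.

In that model, an offer raises welfare by $e^2-(e-m\lambda)^2-m\lambda c$. We divide shortages, costs and prices by $m$, and welfare by $m^2$. The gain from an offer becomes
$$g(\lambda,c,e)=\lambda(2e-\lambda-c).$$
Making no offer, called option $0$, has gain $0$.

In these units we assume that costs and bids lie in $[0,1]$, and that $|e^t|\le\bar e$ for a constant $\bar e\ge1$. Put $H=2\bar e+3$. Then $|g|\le H$, and $g$ is $H$-Lipschitz in $\lambda$. Constants in $O(\cdot)$ may depend on $\bar e$.

## A Parallel with the Ratchet Effect

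Workers on piece rates restrict their output when they expect high output to bring a lower rate (Weitzman 1980; Gibbons 1987). The quadratic cost creates the same incentive. Let $w\ge0$ be the gain of the best competing option. Table 1 shows the highest price at which a cluster is still chosen. Under a linear reward, looking more reliable never lowers this price. Under a quadratic cost it can.

| Setting | Gain | Threshold price |
|---|---|---|
| Crowdsourcing | $\lambda(v-c)$ | $v-w/\lambda$ |
| Demand response | $\lambda(2e-\lambda-c)$ | $2e-\lambda-w/\lambda$ |

Table 1: Effect of the acceptance rate on the price

**Example.** Run MAB-MDR with $e^t=1/2$, $(\lambda_1,c_1)=(1/2,0)$ and $(\lambda_2,c_2)=(1,1)$. For large $T$, every exploitation slot goes to cluster 1 at price $1-\hat\lambda_1^-$, where $\hat\lambda_1^-$ is the lower confidence bound on its AR. If everyone accepts when available, this price tends to $1/2$.

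Now let one member decline all exploration offers. The price then tends to $1/2+1/(2m)$. He gives up $O(T^{2/3})$, and his net expected gain is $T/(4m)-o(T)$. In the original money units this is about $T/4$. The example does not contradict the theorems on MAB-MDR, which take acceptance as given.

## Utility Model

A *response table* $y$ has $y_{ik}^t=1$ if member $k$ of cluster $i$ would accept an offer in slot $t$, and $y_{ik}^t=0$ otherwise. Let $a_i^t\in\{0,1\}$ indicate an offer to cluster $i$, and let $p_i^t$ be its price. Both depend only on the bids, the shortages so far, the responses to earlier offers and the mechanism's coins. A consumer with cost $c$ has utility
$$u_{ik}(c;b,y)=\mathbb E\sum_t y_{ik}^t\,a_i^t\,(p_i^t-c),$$
where the expectation is over the coins only. We call $a_i^t(p_i^t-c)$ the *margin* in slot $t$. The following conditions must hold for all shortages, bids and tables.

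**Definition 1** *Dominant Strategy Incentive Compatibility (DSIC): The sum $\sum_k u_{ik}(c;(b_i,b_{-i}),y)$ is maximized at $b_i=c$.*

MAB-MDR and our three mechanisms satisfy a stronger condition: the true bid maximizes the expected margin in every slot.

**Definition 2** *Individual Rationality (IR): Whenever $a_i^t=1$, we have $p_i^t\ge b_i$.*

**Definition 3** *Obedience: The utility $u_{ik}(b_i;b,y)$ is nondecreasing in each of $y_{ik}^1,\dots,y_{ik}^T$.*

Thus a consumer whose cluster bids truthfully does best by accepting whenever he is available, for any fixed responses of the others.

**Definition 4** *Premium: A mechanism has premium at most $\sigma$ if $\sum_t a_i^t(p_i^t-1)_+\le\sigma T/m$ for every cluster in every run.*

The factor $1/m$ expresses $\sigma$ in the original money units, in which the quadratic cost has coefficient $1$. MAB-MDR has premium $0$.

We call a mechanism *admissible* if it is DSIC, IR and obedient.

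## Related Work on MAB Problems

Babaioff, Sharma, and Slivkins (2009) and Devanur and Kakade (2009) established $T^{2/3}$ barriers for deterministic truthful pay-per-click auctions. Our Lemma 2 adapts their observation that payments must be computable from observed responses. Babaioff, Kleinberg, and Slivkins (2010) obtain $\tilde O(\sqrt T)$ regret by randomization. In demand response, Jain and Gujar (2020) study incentives for selecting subsets of consumers, and Li, Hu, and Li (2020) obtain logarithmic regret for a fixed target with nonstrategic users. In all these works, responses are outside the agents' control.

Braverman et al. (2019), Feng, Parkes, and Xu (2020), and Esmaeili, Shin, and Slivkins (2025) let arms alter their rewards, with a principal who always prefers larger ones. The last of these papers shows that, with costly effort and no payments, no sublinear regret algorithm makes top performance dominant. In our setting payments are available, and declining brings no immediate benefit.

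Amin, Rostamizadeh, and Syed (2013) prove linear *revenue* regret against a patient buyer. Our bounds concern welfare, for which rents are not a loss. Muthirayan and Khargonekar (2023) learn consumption baselines from consumers who manipulate them with a bounded lookahead.

Obtaining exact incentives by setting a small immediate loss against limited individual influence is an idea of Nissim, Smorodinsky, and Tennenholtz (2012). Our randomized mechanism uses exponential weights (Freund and Schapire 1997). We know of no earlier regret bounds for obedient mechanisms in the present model.

## Social Welfare Regret

Suppose that bids are truthful and that every available consumer accepts. The regret on an instance $(\lambda,c,e)$ is
$$\sum_t\Big(\max\{0,\max_i g(\lambda_i,c_i,e^t)\}-\mathbb E\sum_i a_i^t\,g(\lambda_i,c_i,e^t)\Big).$$
We write $R$ for its supremum over instances. Regret in the original units is $m^2R$.

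## Three Obedient Mechanisms

Each mechanism ensures that an acceptance earns at least as much now as it can cost later. The first two are deterministic and, like MAB-MDR, exploration separated. BONUS pays in advance for the price reduction that an acceptance may cause. STAGGER rounds its estimates differently in each slot, so that one acceptance affects at most one later slot.

**Algorithm 1: BONUS and STAGGER**

Input: bids $b$, and the number $\tau$ of exploration slots per cluster.

1. Set $\pi=T/(m\tau)$ for BONUS and $\pi=0$ for STAGGER.
2. In the first $\min\{T,n\tau\}$ slots, offer the price $1+\pi$ to the clusters in turn. Let $K_i$ be the total number of acceptances from cluster $i$.
3. In each later slot $t$, set
$$\ell_i=\frac{K_i}{m\tau}\ \ \text{(BONUS)},\qquad \ell_i=\min\Big\{1,\ \frac{T}{m\tau}\Big\lfloor\frac{K_i+t-1}{T}\Big\rfloor\Big\}\ \ \text{(STAGGER)}.$$
4. Let $i$ maximize $g(\ell_i,b_i,e^t)$, breaking ties by index. If the maximum is not positive, make no offer.
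5. Otherwise offer cluster $i$ the price $\min\{1,\theta_i\}$, where
$$\theta_i=2e^t-\ell_i-w_i/\ell_i,\qquad w_i=\max\{0,\max_{j\ne i}g(\ell_j,b_j,e^t)\}.$$

The third mechanism, AUDIT, learns only from randomly chosen offers that look like all the others. If $m<n$, it makes no offers. Otherwise it rounds each shortage toward zero to a multiple of $1/m$. Slots with the same rounded value $e$ are grouped, in order of arrival, into blocks of $L=m^5$ slots. Each block runs its own copy of Algorithm 2, with its slots numbered from $1$.

**Algorithm 2: AUDIT, slot $t$ of a block**

Input: bids $b$, rounded shortage $e$, and $\kappa=m/(2H(n+1)L)$.

1. For $1\le u<t$, let $K_j^u$ count the acceptances in audits of cluster $j$ during slots $1,\dots,u$. Put
$$G_j^u=u\,g(\min\{1,K_j^u/u\},b_j,e).$$
Set $G_j^u=0$ if $j=0$ or $u=0$.
2. For each option $j=0,\dots,n$, put
$$D_j^t=\max_{0\le u<t}\big(\max_l G_l^u-G_j^u\big),\qquad \omega_j^t=\exp(-\kappa D_j^t),\qquad q_j^t=\frac{\omega_j^t}{\max\{1,\sum_l\omega_l^t\}}.$$
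3. With probability $n/m$, choose a uniformly random cluster and privately mark the slot as an audit. Otherwise choose cluster $j$ with probability $q_j^t$, and make no offer with the remaining probability.
4. Let $x_j^t(z)=1/m+(1-n/m)q_j^t$, computed with $b_j$ replaced by $z$. Whether or not the slot is an audit, offer the chosen cluster the price
$$p_j^t=b_j+\frac1{x_j^t(b_j)}\int_{b_j}^1x_j^t(z)\,dz.$$

## Analysis of the Mechanisms

Theorem 1 establishes the incentive properties of the deterministic mechanisms, and Theorem 2 bounds their regret. Theorem 3 treats AUDIT.

**Theorem 1** *BONUS and STAGGER are admissible, with premiums at most $1$ and $0$ respectively.*

**Proof:** Only exploration prices can exceed $1$. For BONUS, the total excess per cluster is at most $\tau\pi=T/m$.

The exploration offers and the estimates do not depend on the bids. Consider a later slot, and put $\theta_i=-\infty$ if $\ell_i=0$. Cluster $i$ is chosen if $b_i<\theta_i$ and is not chosen if $b_i>\theta_i$. Moreover, $\theta_i$ does not depend on $b_i$. Every bid therefore yields margin $0$ or $\min\{1,\theta_i\}-c_i$, and the true bid yields
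$$(\min\{1,\theta_i\}-c_i)_+\in[0,1-c_i].$$
This proves DSIC and IR.

An acceptance after exploration earns a nonnegative margin and changes nothing else. An acceptance during exploration earns $1+\pi-c_i$, raises $K_i$ by one, and leaves $w_i$ unchanged in every slot.

- In BONUS, $\ell_i$ rises by $1/(m\tau)$. Since $w_i\ge0$, the threshold $\theta_i$ falls by at most $1/(m\tau)$ in each slot. The total loss is at most $\pi$.
- In STAGGER, $\ell_i$ changes in slot $t$ only if $T$ divides $K_i+t$, where $K_i$ is the old count. At most one slot is affected, so the loss is at most $1-c_i$.

In both cases the acceptance covers the loss. □

**Theorem 2** *With $\tau=\lceil(T^2\ln(2n)/(n^2m))^{1/3}\rceil$, BONUS has*
$$R=O\big(n+(n\ln(2n)/m)^{1/3}\,T^{2/3}\big).$$
*With $\tau=\lceil T/\sqrt{nm}\rceil$, STAGGER has $R=O(n+T\sqrt{n/m})$.*

**Proof:** Exploration costs at most $2Hn\tau$. Each later slot costs at most $2H\max_j|\ell_j-\lambda_j|$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
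$$\mathbb E\max_j\Big|\frac{K_j}{m\tau}-\lambda_j\Big|\le\sqrt{\frac{\ln(2n)}{2m\tau}}.$$
Substituting $\tau$ proves the first bound.

The rounding in STAGGER moves each estimate by at most $T/(m\tau)$. Hence
$$R\le2H\Big(n\tau+\frac{T^2}{m\tau}+T\sqrt{\frac{\ln(2n)}{2m\tau}}\Big).$$
By the inequality of arithmetic and geometric means, the last term in parentheses is at most $n+T^2/(m\tau)$. Substituting $\tau$ proves the second bound. □

**Theorem 3** *AUDIT is admissible, has premium $0$, and has*
$$R=O\big(n\log(n+1)\,(T/m+m^5)\big).$$

**Proof:** If $m<n$, then $R\le HT$ and all claims are immediate. Assume $m\ge n$ and consider one block.

*DSIC, IR and premium.* Given the table and the audit coins, the counts $K_j^u$ do not depend on the bids. Raising $b_i$ weakly lowers every $G_i^u$. It therefore weakly lowers $\omega_i^t$ and weakly raises the other weights. Since $q_i^t=\min\{\omega_i^t,\omega_i^t/\sum_l\omega_l^t\}$, the function $x_i^t$ is nonincreasing, and so $p_i^t\in[b_i,1]$. Given the past, the expected margin is
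$$(b_i-c_i)x_i^t(b_i)+\int_{b_i}^1x_i^t(z)\,dz\ \le\ \int_{c_i}^1x_i^t(z)\,dz=:M^t,$$
with equality at $b_i=c_i$.

*Obedience.* Condition on all coins before slot $s$, and switch $y_{ik}^s$ from $0$ to $1$. The expected gain in slot $s$ is $M^s$. Later slots are affected only if slot $s$ audits cluster $i$, which has probability $1/m$.

In that case, fix the later audit coins. At any bid $z$, each $G_i^u$ moves by at most $H$, and hence so does each $D_j^t$. For $t>s$, the value $q_i^t$ thus falls by at most $2\kappa H$ times its old value. The weights lie in $(0,1]$ and are nonincreasing in time, so the old value satisfies
$$q_i^t\le\omega_i^t\le\omega_i^s\le(n+1)q_i^s.$$
It follows that $x_i^t(z)$ falls by at most $2\kappa H(n+1)x_i^s(z)=(m/L)x_i^s(z)$. Hence $M^t$ falls by at most $(m/L)M^s$. The block has at most $L$ later slots, so the expected loss is at most $M^s$.

*Regret.* Let $\Delta_j\in[0,2H]$ be the gap between the best option and option $j$ at shortage $e$. Let $\Xi=\max_{j,u}|K_j^u-u\lambda_j|$. Each $K_j^u-u\lambda_j$ is a martingale whose increments have variance at most $m$. Doob's $L^2$ inequality gives $\mathbb E\,\Xi\le2\sqrt{nLm}$, and therefore $\kappa H\,\mathbb E\,\Xi\le1/m$.

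Each $G_j^u$ is within $H\Xi$ of $u$ times the true gain. Thus $|D_j^t-(t-1)\Delta_j|\le2H\Xi$. Define
$$Z(u)=\sum_{j=0}^n\exp(-\kappa u\Delta_j)\ge1,\qquad \bar q_j^t=\frac{\exp(-\kappa(t-1)\Delta_j)}{Z(t-1)}.$$
Then $q_j^t\ge\exp(-4\kappa H\Xi)\,\bar q_j^t$. Every option $j$, including option $0$, is chosen with probability at least $(1-n/m)q_j^t$. The expected regret of slot $t$ is therefore at most
$$\sum_j\bar q_j^t\Delta_j+2H\Big(\frac nm+4\kappa H\,\mathbb E\,\Xi\Big)\le\varphi(t-1)+\frac{2H(n+4)}m,$$
where $\varphi=-(\ln Z)'/\kappa$. Since $\ln Z$ is convex, $\varphi$ is nonincreasing. Comparison with its integral gives
$$\sum_t\varphi(t-1)\le2H+\frac{\ln(n+1)}\kappa.$$

A block, complete or not, thus costs $O(n\log(n+1)L/m)$. There are at most $T/L+2\bar em+1$ blocks. Rounding the shortages adds at most $4T/m$. □

**Note:** These mechanisms also withstand a consumer who declines adaptively. In a deterministic mechanism, an adaptive rule just produces some table. In AUDIT, his price is determined by the past, so he can be taken to decide before the current coins are drawn. The conditional argument above then replaces his refusals by acceptances, from the last slot backward.

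## Lower Bounds

Throughout this section, the mechanism is admissible and has premium at most $\sigma$. Lemma 1 limits how quickly a cluster's rent can fall as its responses improve. Theorems 4 and 5 apply it to all slots. Theorem 6 applies it to a small set of slots, found with the help of Lemma 2.

We use the payment identity of Myerson (1981), in the cost form of Archer and Tardos (2001). Suppose that $P(c)-cQ(c)\ge P(z)-cQ(z)$ for all $c,z\in[0,1]$. Then $Q$ is nonincreasing and
$$P(c)-cQ(c)=P(1)-Q(1)+\int_c^1Q(z)\,dz.\tag{1}$$

Fix the shortages, a cluster $i$, and the bids and responses of the other clusters. Write $r^t=a_i^t(p_i^t-b_i)\ge0$. For any set $S$ of slots, every run satisfies
$$\sum_{t\in S}r^t\le(1-b_i)\sum_{t\in S}a_i^t+\frac{\sigma T}m.\tag{2}$$

Suppose that cluster $i$ bids $c$ and that its responses are independent with mean $\lambda>0$. Let $X(\lambda,c)$ be its expected number of offers, and let $F(\lambda,c)=\mathbb E\sum_tr^t$. An offer is independent of the responses in its own slot, so the cluster's expected utility is $m\lambda$ times its expected total margin. DSIC, IR and (1) give
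$$F(\lambda,c)=F(\lambda,1)+\int_c^1X(\lambda,z)\,dz\ \ge\ (1-c)X(\lambda,1).\tag{3}$$

**Lemma 1** *Fix $b_i$ and $0<\lambda<\mu\le1$. Under $\mathbb E_S$, let the responses of cluster $i$ be independent, with mean $\mu$ in the slots of $S$ and mean $\lambda$ elsewhere. Then*
$$\mathbb E_\emptyset\sum_tr^t\ \le\ \mathbb E_S\sum_tr^t+\frac{m(\mu-\lambda)}\lambda\,\mathbb E_S\sum_{t\in S}r^t.$$

**Proof:** Raise the mean from $\lambda$ to $\mu$ in the slots of $S$ one at a time, in increasing order. Consider the step for slot $s$, and fix the responses before $s$. Let $\bar r$ be the expectation of $r^s$ over the coins. Let $V(\xi)$ be the expectation of $\sum_{t>s}r^t$ when the responses in slot $s$ are $\xi\in\{0,1\}^m$ and all later ones have mean $\lambda$.

Member $k$ has expected utility $\xi_k\bar r+\lambda V(\xi)$ from slot $s$ onward. His earlier utility does not depend on $\xi$. By obedience, switching $\xi_k$ from $0$ to $1$ lowers $V$ by at most $\bar r/\lambda$.

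Under the monotone coupling, raising the mean requires $m(\mu-\lambda)$ such switches in expectation. The responses before $s$ already have their law under $\mathbb E_S$. So this step lowers $\mathbb E\sum_tr^t$ by at most $m(\mu-\lambda)\,\mathbb E_S[r^s]/\lambda$. Summing over $s\in S$ proves the lemma. □

**Theorem 4** *Let $n,m\ge1$ and $\sigma<m/(m+1)$. Put $\alpha=\frac1{m+1}-\frac\sigma m$ and $J=\lceil2/\alpha\rceil$. Every admissible mechanism with premium at most $\sigma$, randomized or not, has*
$$R\ge\frac{\alpha^2}{144J^3}\,T.$$

**Proof:** Apply Lemma 1 with $S$ containing all slots. Since $1+m(\mu-\lambda)/\lambda\le(\mu/\lambda)^m$,
$$\lambda^mF(\lambda,c)\le\mu^mF(\mu,c)\qquad(0<\lambda<\mu\le1).\tag{4}$$

Take $e^t=1/2$, and give every cluster other than $i$ the AR $0$. At CPR $z$, cluster $i$ has gain $\lambda(1-\lambda-z)$, and all other options have gain $0$. For $\lambda\ge1/J$, it follows that
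$$\big|X(\lambda,z)-T\,\mathbf 1\{z<1-\lambda\}\big|\le\min\Big\{T,\frac{JR}{|1-\lambda-z|}\Big\}\le\sqrt{\frac{JRT}{|1-\lambda-z|}}.$$
The integral of the right side over $z\in[0,1]$ is at most $\varepsilon=3\sqrt{JRT}$.

Let $\lambda=j/J$, $\mu=(j+1)/J$ and $c=1-\mu$, where $1\le j<J$. By (3),
$$F(\lambda,c)\ge F(\lambda,1)+T/J-\varepsilon,\qquad F(\mu,c)\le F(\mu,1)+\varepsilon.$$
Then (4) gives
$$\mu^mF(\mu,1)-\lambda^mF(\lambda,1)\ge\lambda^mT/J-2\varepsilon.$$
Sum over $j$, using $F\ge0$ and the bound $F(1,1)\le\sigma T/m$ from (2):
$$\frac{\sigma T}m\ge\frac TJ\sum_{j=1}^{J-1}\Big(\frac jJ\Big)^m-2J\varepsilon\ge T\Big(\frac1{m+1}-\frac1J\Big)-2J\varepsilon.$$
Thus $\alpha T/2\le6\sqrt{J^3RT}$, which is the claim. □

**Note:** Theorem 4 holds under a much weaker form of obedience. Suppose only that, on each instance, no consumer gains in expectation by declining offers independently with a fixed probability. The expected total margin is a polynomial $\Phi$ in the members' individual response rates $\nu_1,\dots,\nu_m$, and member $k$ earns $\nu_k\Phi$. Hence $\Phi+\lambda\,\partial_k\Phi\ge0$ when all rates equal $\lambda$. Summing over $k$ gives $mF+\lambda\,\partial_\lambda F\ge0$. This implies (4), which was the only use of obedience.

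The next two theorems determine the size of the linear term. Both assume
$$0<\delta\le1,\qquad\sigma\le1-\delta,\qquad\text{and either }\sigma=0\text{ or }m\ge48/\delta^2.\tag{5}$$
Put $\gamma=\delta/12$. Suppose that $\min\{\gamma,m^{-1/2}\}\le\eta\le\gamma$, that $\lambda=1-\eta$, and that $d\ge(1-4\gamma)\eta$. Then $\sigma/(m\eta)\le\delta/4$ and $\sigma/\lambda\le1-\delta+2\gamma$. Consequently,
$$dT-\Big(1+\frac{m\eta}\lambda\Big)\frac{\sigma T}m\ \ge\ \eta T\Big(\delta-6\gamma-\frac\delta4\Big)=\frac{\delta\eta T}4.\tag{6}$$

**Theorem 5** *Under (5), every admissible mechanism with premium at most $\sigma$, randomized or not, has*
$$R\ge\frac{\delta^3}{1152}\cdot\frac{n}{n+m}\,T.$$

**Proof:** Take $\eta=\gamma$, $\lambda=1-\eta$, $d=(1-2\gamma)\eta$ and $2e^t=2-(1-\gamma)\eta$.

First give every cluster AR $1$ and CPR $1-d$. Each offer has gain $-\gamma\eta$, so some cluster $i$ has $X(1,1-d)\le R/(n\gamma\eta)$.

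Next change cluster $i$ alone to AR $\lambda$ and CPR $1$. Its gain is now $\lambda\gamma\eta$, and no other option has positive gain. Hence $X(\lambda,1)\ge T-R/(\lambda\gamma\eta)$.

Apply (3), then Lemma 1 with $\mu=1$ and all slots, and then (2):
$$d\Big(T-\frac R{\lambda\gamma\eta}\Big)\le F(\lambda,1-d)\le\Big(1+\frac{m\eta}\lambda\Big)\Big(\frac{dR}{n\gamma\eta}+\frac{\sigma T}m\Big).$$
We have $d\le\eta$, $\lambda\ge1/2$ and $1+m\eta/\lambda\le2m$. So (6) yields $\delta\eta T/4\le(2R/\gamma)(1+m/n)$, which rearranges to the claim. □

A deterministic mechanism faces a further constraint. The price it quotes to a low bidder fixes how it would treat almost every higher bid.

**Lemma 2** *Let the mechanism be deterministic, DSIC and IR. Fix the shortages, a table $y$, a slot $t$, a cluster $j$ and the other clusters' bids. Let $a(z)$ and $p(z)$ be the offer indicator and price for cluster $j$ in slot $t$ when it bids $z$. Then, for almost every $z\in[0,1]$,*
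$$a(z)=1\iff z<a(0)p(0).$$

**Proof:** Take two tables that agree with $y$ before slot $t$. In the first, all entries of cluster $j$ from slot $t$ onward are $0$. The second differs from the first by a single $1$ for cluster $j$ in slot $t$. At every bid, both tables produce the same offers and prices as $y$ through slot $t$.

Apply (1) to the cluster's utility on each table and subtract. With $f(c)=a(c)(p(c)-c)$, this gives
$$f(c)=f(1)+\int_c^1a(z)\,dz,\qquad f(1)\ge0.$$
If $a\equiv1$, then $a(0)p(0)=f(0)\ge1$, and the claim holds.

Otherwise, let $\theta=\inf\{c:a(c)=0\}$. Whenever $a(c)=0$, the identity forces $f(1)=0$ and $a=0$ almost everywhere on $[c,1]$. So $a=1$ below $\theta$, $a=0$ almost everywhere above $\theta$, and $f(0)=\theta$. □

**Theorem 6** *Assume (5) and $n\ge2$. Every deterministic admissible mechanism with premium at most $\sigma$ has*
$$R\ge\frac{\delta^3}{1344}\,T\min\{1,\sqrt{n/m}\}.$$

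**Proof:** Take $e^t=1$ and
$$\eta=\min\{\gamma,\sqrt{n/m}\},\qquad\lambda=1-\eta,\qquad h=\lambda\eta,\qquad d=(1-3\gamma)h.$$
These values satisfy the conditions for (6). A cluster with AR $1$ and CPR $1-v$ has gain $v$. A cluster with AR $\lambda$ and CPR $1$ has gain $h$. We compare three instances.

*Instance 1.* All ARs are $1$. Cluster $n$ has CPR $0$, and the others have CPR $1-d$. Every offer to one of the others costs $1-d\ge1/2$. So some cluster $i<n$ receives its offers in a set $S$ of slots with
$$|S|\le\frac{2R}{n-1}\le\frac{4R}n.$$

Call a table *$S$-full* if all its entries are $1$, except possibly those of cluster $i$ outside $S$. At the bids of Instance 1, induction on the slot shows that every $S$-full table produces the same run as the all-ones table. In particular, cluster $n$ receives the same offers and prices.

There are finitely many tables and slots. Lemma 2 therefore shows that, for almost every bid of cluster $n$, the set of slots offered to it is the same on all $S$-full tables. Choose such a bid $1-v$ with
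$$(1-2\gamma)h\le v\le(1-\gamma)h.$$

*Instance 2.* Change the CPR of cluster $n$ to $1-v$. It beats every other option by at least $v-d\ge\gamma h$. It therefore receives at least $T-R/(\gamma h)$ offers on the all-ones table, and hence on every $S$-full table. At these bids, cluster $i$ receives at most $R/(\gamma h)$ offers on every $S$-full table.

*Instance 3.* Starting from Instance 2, change cluster $i$ to AR $\lambda$ and CPR $1$. It now beats every other option by at least $h-v\ge\gamma h$. Hence $X(\lambda,1)\ge T-R/(\gamma h)$.

Apply Lemma 1 at the bids of Instance 2, with $\mu=1$ and the set $S$. Under $\mathbb E_S$ the table is always $S$-full. Together with (2) and (3), this gives
$$d\Big(T-\frac R{\gamma h}\Big)\le F(\lambda,1-d)\le\frac{dR}{\gamma h}+\frac{\sigma T}m+\frac{m\eta}\lambda\Big(d|S|+\frac{\sigma T}m\Big).$$
Using (6), $d\le h=\lambda\eta$ and $m\eta^2\le n$, we obtain
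$$\frac{\delta\eta T}4\le\frac{2R}\gamma+\frac{4m\eta^2R}n\le\frac{28R}\delta.$$
The claim follows because $\eta\ge(\delta/12)\min\{1,\sqrt{n/m}\}$. □

**Corollary 1** *Fix $\delta$, and assume (5) and $2\le n\le m$. Consider admissible mechanisms with premium at most $\sigma$.*

- *For $T\ge\sqrt{nm}$, the optimal regret of deterministic mechanisms is $\Theta(T\sqrt{n/m})$.*
- *For $T\ge m^6$, the optimal regret of randomized mechanisms lies between $\Omega(Tn/m)$ and $O(Tn\log n/m)$.*

**Proof:** Combine Theorems 1, 2 and 6 for the first statement, and Theorems 3 and 5 for the second. □

## Conclusion and Future Work

When consumers can decline offers, exact incentives and sublinear regret are compatible in this model only if prices can exceed the highest possible cost. The premium required is about one money unit per consumer per slot. For large clusters, any smaller fixed premium leaves the order of the optimal deterministic regret where it is with no premium at all. Hiding which offers are used for learning reduces that regret, but it remains linear in $T$.

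Two gaps remain: premiums in $[m/(m+1),1)$, and the factor $\log n$ for randomized mechanisms. Our obedience guarantees concern individual consumers, and we do not treat coordinated refusals. The lower bounds are worst-case, and they use the restriction that an offer goes to a whole cluster at one price. Unequal cluster sizes and offers to selected members are natural next cases.
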